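# A short note on denseness in probability and the curse of dimensionality of kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods based on a fixed kernel are slow on Barron's class: in dimension $d$, their worst-case mean squared error is at least of order $n^{-2/d}$. Christmann, Dumpert and Xiang observed that a clipped predictor only has to approximate its target in probability. We show that this observation changes the order of the exponent. We construct one continuous, translation invariant kernel whose reproducing kernel Hilbert space (RKHS) approximates every Barron function within $\varepsilon$ in the Ky Fan metric, under every input distribution, with norm at most $(d/\varepsilon)^{C\sqrt{d\log d}}$. For this kernel the order $\sqrt{d\log d}$ is exact. An exponent of order $d$ is necessary for every kernel in $L_1$, and for every radial kernel even in probability. As a consequence, a clipped kernel method learns Barron's class at the rate $n^{-c/\sqrt{d\log d}}$.

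**Key words and phrases.** Machine learning; kernel learning; Ky Fan metric; Barron class; clipping; curse of dimensionality; reproducing kernel Hilbert space.

## 1 Introduction

The approximation error of regularized empirical risk minimization is usually controlled by showing that the underlying RKHS is dense in the continuous functions or in some $L_p$-space with $p\ge1$. Christmann, Dumpert and Xiang (2016, Thm. 4.2) proposed to use convergence in probability instead. They proved that a class which approximates all continuous functions in probability approximates all measurable functions in the same sense. In their Example 4.4 they deduced that the clipped class approaches the Bayes risk. Their aim was to explain why a fixed Gaussian or Sobolev kernel often works well without kernel learning.

These results are qualitative, and the kernels in their examples are already universal in the classical sense. The goal of this note is to determine how much the weaker mode of convergence can gain quantitatively.

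To be specific, let $\mathcal X=[0,1]^d$ and $\mathcal Y=[-1,1]$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample. Write $\hat t=\max\{-1,\min\{1,t\}\}$ for the clipped value of $t$. Given an RKHS $H$, let $f_D$ be a measurably chosen minimizer of

$$\frac1n\sum_{i=1}^n L(y_i,f(x_i))+n^{-1/3}\|f\|_H^2,\qquad L(y,t):=(y-\hat t\,)^2. \tag{1.1}$$

We assume that the regression function $f^*$ lies in the class $\mathfrak B$ of Section 3. Up to scaling, this class contains Barron's class, the two-layer ReLU networks of bounded path norm, and the unit balls of all translation invariant kernels with a given Lipschitz bound. For the kernel of Definition 2.1, the worst-case errors satisfy

$$\sup\mathbb E\|f_D-f^*\|_{L_2}^2\ \ge\ \frac{n^{-2/d}}{1500\,d^2},\qquad\text{but}\qquad \sup\mathbb E\|\hat f_D-f^*\|_{L_2}^2\ \le\ 10\,d\,n^{-c/\sqrt{d\log d}}. \tag{1.2}$$

The first inequality in (1.2) holds for every kernel and is essentially known. Barron (1993, Thm. 6) bounded the Kolmogorov widths of his class in $L_2$ from below, and Hsu (2025) explains how such bounds apply to kernel methods. E and Wojtowytsch (2021) gave related bounds for balls of RKHSs, and Siegel and Xu (2024) obtained sharp widths for shallow networks. Such results are a standard argument for learning the kernel or the features. The second inequality in (1.2) is the new one. We know of no earlier fixed kernel, or fixed sequence of linear spaces, with an exponent $o(d)$ on Barron's class.

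The closest earlier work concerns matrix rigidity. Alman and Williams (2017) approximated most entries of the Walsh–Hadamard matrix by a matrix of low rank, using a low degree polynomial in a concentrated sum. Malykhin (2022) showed that the first $N$ trigonometric functions can be approximated in measure by spaces of very low dimension, and in $L_p$, $p<1$, by spaces spanned by $o(N)$ harmonics. For $1\le p<2$ we refer to Sinai (2026). Lemma 4.1 below borrows the idea of a polynomial in a concentrated sum from this line of work. It adds a bound on the norm in a translation invariant RKHS and an error bound at every single input, which makes our result distribution free. The matching lower bound adapts the dimension argument of Smolensky (1987).

Our constants are not optimized, so the gain concerns large $d$. Problem (1.1) is not convex, and we make no claim about its computational cost. We leave open whether a different, non-radial kernel can improve on the order $\sqrt{d\log d}$.

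Section 2 introduces the kernel. Section 3 defines $\mathfrak B$ and lists some classical inequalities. Section 4 contains the results, of which Theorem 4.2 is the main one.

## 2 Kernels

Throughout, $d\ge2$. The letters $C,c$ denote positive absolute constants, and $C_d$ depends on $d$ only. Their values may change from line to line. We put $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\mathrm it)$. The RKHS of a real kernel $k'$ is denoted by $H(k')$. In proofs we also use its complexification, with $\|g\|^2=\|\operatorname{Re}g\|^2+\|\operatorname{Im}g\|^2$.

We need the following standard facts; see Aronszajn (1950) and Steinwart and Christmann (2008, Thm. 4.21).

- The RKHS of a tensor product of kernels is the Hilbert tensor product of their RKHSs.
- Composing a function and the kernel with the same map does not increase the norm.
- If $k'-ak''$ is a kernel and $a>0$, then $\|g\|_{H(k')}\le a^{-1/2}\|g\|_{H(k'')}$.
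- If $k'(x,x')=\int e^{\mathrm i\langle\xi,x-x'\rangle}d\mu'(\xi)$ for a symmetric probability measure $\mu'$, then $H(k')$ consists of the functions
$$g(x)=\int a(\xi)e^{\mathrm i\langle\xi,x\rangle}d\mu'(\xi),\qquad a\in L_2(\mu'), \tag{2.1}$$
and $\|g\|_{H(k')}$ is the minimum of $\|a\|_{L_2(\mu')}$ over all such representations.

Let $g_\Lambda$ be obtained from the minimal representation by integrating over a set $\Lambda$ only. By the Cauchy–Schwarz inequality,

$$\|g-g_\Lambda\|_\infty\le\|g\|_{H(k')}\,\mu'(\Lambda^c)^{1/2}. \tag{2.2}$$

**Definition 2.1.** Let $b$ be the power of two with $d\le b<2d$. Let $\kappa$ be the $1$-periodic function with $\kappa(t)=1-t(1-t)/b$ on $[0,1]$. For $x,x'\in\mathcal X$ define

$$k_\ell(x,x')=\prod_{i=1}^d\prod_{j=0}^{\ell-1}\kappa\Big(\frac{b^j(x_i-x_i')}2\Big),\qquad k=\sum_{\ell=1}^\infty2^{-\ell}k_\ell,\qquad H=H(k).$$

The Fourier coefficients of $\kappa$ are $\kappa_0=1-1/(6b)$ and $\kappa_p=1/(2\pi^2bp^2)$ for $p\ne0$. Hence $\kappa(t-t')$ is the kernel of the Sobolev space $W$ on $\mathbb T$ with norm

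$$\|u\|_W^2=\kappa_0^{-1}\Big|\int_{\mathbb T}u\Big|^2+\frac b2\int_{\mathbb T}|u'|^2. \tag{2.3}$$

We also note that

$$\sum_{p\neq0}|p|^{1/2}\kappa_p=\frac{\zeta(3/2)}{\pi^2b}\le\frac1{3b}. \tag{2.4}$$

Let $Z_{ij}$ be independent random integers with $\Pr(Z_{ij}=p)=\kappa_p$. Let $\mu_\ell$ be the law on $\mathbb Z^d$ of the vector with coordinates $\sum_{j<\ell}Z_{ij}b^j$, and put $\mu=\sum_\ell2^{-\ell}\mu_\ell$. With $\chi_z(x)=\exp(\mathrm i\pi\langle z,x\rangle)$ we have

$$k_\ell(x,x')=\sum_{z\in\mathbb Z^d}\mu_\ell(z)\chi_z(x-x'),\qquad k(x,x')=\sum_{z\in\mathbb Z^d}\mu(z)\chi_z(x-x').$$

Thus $k$ is a continuous, translation invariant kernel with $k(x,x)=1$. Since $H$ contains every $\chi_z$, the kernel is universal.

## 3 Barron's class and concentration inequalities

**Definition 3.1.** The class $\mathfrak B$ consists of the restrictions to $\mathcal X$ of all $f:\mathbb R^d\to\mathbb R$ such that $|f(x)-f(x')|\le\|x-x'\|_\infty$ and $f(x)=\int e^{\mathrm i\langle\xi,x\rangle}d\nu(\xi)$ for a complex measure $\nu$ of total variation at most $1$.

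The class $\mathfrak B$ is convex and symmetric, and its elements are bounded by $1$. Both conditions hold for a real $f$ if $\int\max\{1,\|\xi\|_1\}\,d|\nu|\le1$, which is the usual spectral Barron condition.

The class $2\mathfrak B$ contains every ridge function $h(\langle w,x\rangle)$, where $\|w\|_1\le1$ and $h:[-1,1]\to[-1,1]$ is $1$-Lipschitz. To see this, extend $h$ affinely to the value $0$ at $\pm2$, and by $0$ beyond. By Cauchy–Schwarz and Plancherel, its representing measure has total variation at most $((\|h\|_2^2+\|h'\|_2^2)/2)^{1/2}\le2$. In particular, $2\mathfrak B$ contains all networks $\sum_ra_r\max\{0,\langle w_r,x\rangle+\beta_r\}$ with $\sum_r|a_r|(\|w_r\|_1+|\beta_r|)\le1$.

We now list the inequalities used below.

**Theorem 3.2 (Hoeffding, 1963).** *If $S$ is a sum of $m$ independent random variables, each with values in an interval of length $a$, then $\Pr(S-\mathbb ES\ge t)\le\exp(-2t^2/(ma^2))$ for $t\ge0$.*

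In the opposite direction, a variable $S\sim\mathrm{Bin}(m,1/2)$ satisfies

$$\Pr(S=q)\ge(m+1)^{-1}\exp\big(-(2q-m)^2/m\big),\qquad q=0,\dots,m. \tag{3.1}$$

This follows from Cover and Thomas (2006, Thm. 11.1.4), because relative entropy is bounded by the $\chi^2$-divergence.

**Theorem 3.3 (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9, 26.10).** *Let $\mathcal R_{\mathrm P}$ and $\mathcal R_D$ be the risk and the empirical risk of a bounded loss which is $a$-Lipschitz in the prediction. If $k(x,x)\le1$ for all $x$, then*

$$\mathbb E\sup_{\|g\|_H\le r}\big(\mathcal R_{\mathrm P}(g)-\mathcal R_D(g)\big)\le\frac{2ar}{\sqrt n}.$$

Finally, let $\Pi_V$ be the orthogonal projection onto a finite-dimensional subspace $V$ of a Hilbert space. For every orthonormal system $(\varphi_z)$, Bessel's inequality gives

$$\sum_z\|\Pi_V\varphi_z\|^2\le\dim V. \tag{3.2}$$

## 4 Results

Let $\mathrm P_X$ be a Borel probability measure on $\mathcal X$. The Ky Fan metric, which metrizes convergence in probability, is characterized by

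$$d_{\mathrm{KyFan}}(f,g)\le\varepsilon\iff\mathrm P_X(|f-g|>\varepsilon)\le\varepsilon.$$

This inequality implies $d_\psi(f,g)\le\psi(\varepsilon)+\varepsilon$ for each of the metrics $d_\psi$ of Christmann, Dumpert and Xiang (2016).

We first show that a product of $m$ unimodular factors can be approximated in probability at the cost of roughly $\sqrt m+m/b$ factors.

**Lemma 4.1.** *Let $\phi_1,\dots,\phi_m:\mathbb T\to\mathbb T$ be $b$-Lipschitz, let $\delta\in(0,1)$, and put $\tau=\log(2/\delta)$. There is a random function $G\in W^{\otimes m}$, all realizations of which satisfy*

$$\log\|G\|\le C\log b\,\big(m/b+\sqrt{m\tau}+\tau\big),$$

*such that*

$$\Pr\Big(\Big|G(t)-\prod_{a=1}^me(\phi_a(t_a))\Big|>\delta\Big)\le\delta\qquad\text{for every }t\in\mathbb T^m.$$

**Proof of Lemma 4.1.** Put $v_0=(1-1/b)/2$. Let $\theta:\mathbb T\to[-\pi,\pi]$ be the continuous odd function which equals $2\pi v$ for $|v|\le v_0$ and is affine on $[v_0,1-v_0]$. Define $w$ by

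$$e(v)=(1+w(v))\,e^{\mathrm i\theta(v)}.$$

Both $\theta$ and $w$ are $2\pi b$-Lipschitz. Moreover $|w|\le2$, and $w$ vanishes outside an arc of length $1/b$.

Let $U_1,\dots,U_m$ be independent and uniform on $\mathbb T$, and let $v_a=\phi_a+U_a$. For $s\in\mathbb C$ put

$$u_a(s)=(1+s\,w\circ v_a)\exp(\mathrm is\,\theta\circ v_a),\qquad F(s)=e\Big(-\sum_aU_a\Big)\bigotimes_{a=1}^mu_a(s).$$

Then $F(1)(t)=\prod_ae(\phi_a(t_a))$. Each $u_a$ is an entire function with values in the Banach algebra of Lipschitz functions on $\mathbb T$, which embeds continuously in $W$. Hence $F(s)=\sum_{q\ge0}F_qs^q$ is entire with values in $W^{\otimes m}$. We take

$$G=\sum_{q=0}^KF_q,\qquad K=\Big\lceil\frac{4m/b+12\sqrt{m\tau}+\tau}{\log2}\Big\rceil.$$

Note that $G(t)$ is jointly continuous in $t$ and $U_1,\dots,U_m$.

To bound the norm, let $|s|=r:=1/(16b^3)$. The function $u_a(s)$ is bounded by $(1+2r)e^{\pi r}\le e^{6r}$, and its Lipschitz constant is at most $4\pi b^2re^{6r}$. By (2.3),

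$$\|u_a(s)\|_W^2\le e^{12r}\Big(1+\frac1{5b}+8\pi^2b^5r^2\Big)\le e^{1/b}.$$

Cauchy's estimate gives $\|F_q\|\le r^{-q}e^{m/(2b)}$. Therefore $\|G\|\le2(16b^3)^Ke^{m/(2b)}$, which is the first assertion.

To bound the error, fix $t$. The variables $V_a=v_a(t_a)$ are independent and uniform on $\mathbb T$. Put

$$S=\Big|\sum_a\theta(V_a)\Big|+\sum_a|w(V_a)|.$$

For $|s|=2$ we have $|F(s)(t)|\le e^{2S}$. A second use of Cauchy's estimate gives $|F_q(t)|\le2^{-q}e^{2S}$, and hence

$$|F(1)(t)-G(t)|\le2^{-K}e^{2S}. \tag{4.1}$$

For either sign, the variables $\pm\theta(V_a)+|w(V_a)|$ lie in $[-\pi,\pi+2]$ and have mean at most $2/b$. Since $(2\pi+2)^2\le72$, Theorem 3.2 yields

$$\Pr\big(S>2m/b+6\sqrt{m\tau}\big)\le2e^{-\tau}=\delta.$$

Outside this event, the right side of (4.1) is at most $e^{-\tau}\le\delta$. ∎

The next theorem is our main result. The kernel in it depends on $d$ only.

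**Theorem 4.2.** *There is an absolute constant $C_0\ge1$ such that the following holds with $\alpha=C_0\sqrt{d\log d}$. For every Borel probability measure $\mathrm P_X$ on $\mathcal X$, every $f\in\mathfrak B$ and every $\varepsilon\in(0,1)$, there is a real $g\in H$ with*

$$d_{\mathrm{KyFan}}(f,g)\le\varepsilon\qquad\text{and}\qquad\|g\|_H\le(d/\varepsilon)^\alpha.$$

**Proof of Theorem 4.2.** We first replace $f$ by an average of cosines, using the sampling argument of Maurey and Barron (1993).

Let $V\in\mathbb R^d$ have independent coordinates with density proportional to $(\sin(t/4)/t)^4$. Its characteristic function vanishes outside $[-1,1]^d$, and $c_1:=\max\{1,\mathbb E|V_1|\}$ is finite. Put $M=3c_1d/\varepsilon$ and $f_1(x)=\mathbb Ef(x+V/M)$. Then $\|f-f_1\|_\infty\le\varepsilon/3$. The representing measure of $f_1$ has total variation $a\le1$ and is supported in $[-M,M]^d$. Since $f_1$ is real,

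$$f_1(x)=a\,\mathbb E\cos(\langle\xi,x\rangle+\beta)$$

for a random pair $(\xi,\beta)$ with $\|\xi\|_\infty\le M$. Take $N=\lceil18/\varepsilon^3\rceil$ independent copies of this pair. By Chebyshev's inequality and Fubini's theorem, some realization

$$f_2(x)=\frac aN\sum_{r=1}^N\cos(\langle\xi^{(r)},x\rangle+\beta_r)$$

satisfies $\mathrm P_X(|f_1-f_2|>\varepsilon/3)\le9/(N\varepsilon^2)\le\varepsilon/2$.

Next we factorize each exponential. Let $\ell$ be the smallest positive integer with $b^\ell\ge M$, and put $m=d\ell$. If $\|\xi\|_\infty\le M$, we can write

$$|\xi_i|/\pi=\sum_{j=0}^{\ell-1}p_{ij}b^j,\qquad p_{i0}\in[0,b),\quad p_{ij}\in\{0,\dots,b-1\}\text{ for }j\ge1.$$

Define $b$-Lipschitz maps from $\mathbb T$ to $\mathbb T$ by

$$\phi_{i0}(t)=\operatorname{sign}(\xi_i)\,p_{i0}\operatorname{dist}(t,\mathbb Z),\qquad\phi_{ij}(t)=\operatorname{sign}(\xi_i)\,p_{ij}\,t\quad(j\ge1).$$

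For $x\in\mathcal X$ we have $\operatorname{dist}(x_i/2,\mathbb Z)=x_i/2$, and therefore

$$e^{\mathrm i\langle\xi,x\rangle}=\prod_{i,j}e\big(\phi_{ij}(b^jx_i/2)\big).$$

Apply Lemma 4.1 with $\delta=\varepsilon/(3N)$. By Fubini's theorem, there is a realization of $G$ for which $g_\xi(x):=G((b^jx_i/2)_{i,j})$ satisfies

$$\mathrm P_X\big(|g_\xi-e^{\mathrm i\langle\xi,\cdot\rangle}|>\delta\big)\le\delta.$$

Also $\|g_\xi\|_{H(k_\ell)}\le\|G\|$. Put

$$g=\frac aN\sum_{r=1}^N\operatorname{Re}\big(e^{\mathrm i\beta_r}g_{\xi^{(r)}}\big).$$

Then $|f-g|\le2\varepsilon/3+\delta\le\varepsilon$ outside a set of probability at most $\varepsilon/2+N\delta\le\varepsilon$.

Both $\ell\log b$ and $\tau=\log(2/\delta)$ are at most $C\log(d/\varepsilon)$, and $m/b\le\ell$. Consequently,

$$\log\|g\|_H\le\ell+\log\|g\|_{H(k_\ell)}\le\ell+C\log b\,\big(\ell+\sqrt{d\ell\tau}+\tau\big)\le C\sqrt{d\log d}\,\log(d/\varepsilon).\qquad∎$$

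We turn to lower bounds, for which $\mathrm P_X$ is the uniform distribution. For a kernel $k'$ on $\mathcal X$ let

$$R_0(k',\varepsilon)=\sup_{f\in\mathfrak B}\inf\{\|g\|_{H(k')}:d_{\mathrm{KyFan}}(f,g)\le\varepsilon\},$$

where $\inf\emptyset=\infty$. Define $R_1(k',\varepsilon)$ in the same way with the $L_1$-distance.

**Theorem 4.3.** *There are absolute constants $c,d_0>0$ and numbers $\varepsilon_d>0$ such that the following statements hold for $0<\varepsilon\le\varepsilon_d$.*

*(i) $R_1(k',\varepsilon)\ge\varepsilon^{2-d/2}$ for every continuous kernel with $k'(x,x)\le1$.*

*(ii) $R_0(k',\varepsilon)\ge\varepsilon^{2-d/2}$ for every continuous radial kernel on $\mathbb R^d$ with $k'(x,x)=1$.*

*(iii) $R_0(k,\varepsilon)\ge\varepsilon^{-c\sqrt{d\log d}}$ for the kernel of Definition 2.1, if $d\ge d_0$.*

Part (i) is a standard correlation bound. It shows that Theorem 4.2 needs the weaker mode of convergence. Part (ii) shows that Gaussian, Matérn and Wendland kernels keep an exponent of order $d$ even in probability, and even if their width depends on $\varepsilon$. By part (iii), the exponent in Theorem 4.2 has the correct order.

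**Proof of Theorem 4.3.** Below, "small $\varepsilon$" refers to a threshold which depends on $d$ only.

*Part (i).* For $M\in\mathbb N$ and $z\in\{1,\dots,M\}^d$ put

$$\varphi_z(x)=\sqrt2\cos(2\pi\langle z,x\rangle),\qquad f_z=\varphi_z/(9dM). \tag{4.2}$$

The $\varphi_z$ are orthonormal, and $f_z\in\mathfrak B$. Let $\Phi$ be the canonical feature map of $k'$. Bessel's inequality gives $\sum_z\|\int\varphi_z\Phi\|^2\le\int\|\Phi\|^2\le1$. Hence there is a $z$ with $|\int g\varphi_z|\le M^{-d/2}\|g\|_{H(k')}$ for all $g$.

Take $M=\lfloor1/(27d\varepsilon)\rfloor$. If $\|f_z-g\|_{L_1}\le\varepsilon$, then $\int g\varphi_z\ge3\varepsilon-\sqrt2\varepsilon\ge\varepsilon$. Thus $\|g\|_{H(k')}\ge\varepsilon M^{d/2}\ge\varepsilon^{2-d/2}$ for small $\varepsilon$.

*Part (ii).* By Bochner's theorem, (2.1) applies with a rotation invariant probability measure $\mu'$. Let $f(x)=6\varepsilon\cos(x_1/(6\varepsilon))$, which lies in $\mathfrak B$. Suppose that $d_{\mathrm{KyFan}}(f,g)\le\varepsilon$ and $\|g\|_{H(k')}\le R:=\varepsilon^{2-d/2}$. Put $h=6\pi\varepsilon$ and $\Lambda=\{\xi:\|\xi\|_2\le1/h\}$.

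The uniform distribution on a sphere of radius at least $1/h$ gives mass at most $C_dh^{d-1}$ to each unit cube. The same therefore holds for the restriction of $\mu'$ to $\Lambda^c$. Using this and $2|a(\xi)a(\xi')|\le|a(\xi)|^2+|a(\xi')|^2$, we obtain

$$\begin{aligned}\int_{\mathcal X}|g-g_\Lambda|^2&\le e^{d/2}\int_{\mathbb R^d}|g-g_\Lambda|^2e^{-\|x\|_2^2/2}dx\\&\le C_d\int_{\Lambda^c}\int_{\Lambda^c}|a(\xi)a(\xi')|\,e^{-\|\xi-\xi'\|_2^2/2}d\mu'(\xi)d\mu'(\xi')\\&\le C_dh^{d-1}R^2\le C_d\varepsilon^3.\end{aligned}$$

Hence $|f-g_\Lambda|\le2\varepsilon$ on a set $E\subset\mathcal X$ of measure at least $1-C_d\varepsilon$.

Let $\Delta u(x)=(u(x)-u(x+he_1))/2$, where $e_i$ denotes the $i$-th unit vector. Then $\Delta f=f$, while the Fourier multiplier of $\Delta$ has modulus at most $1/2$ on $\Lambda$. With $q=\lceil(d/2)\log_2(1/\varepsilon)\rceil$ we get $\|\Delta^qg_\Lambda\|_\infty\le2^{-q}R\le\varepsilon$. If the points $x,x+he_1,\dots,x+qhe_1$ all lie in $E$, it follows that

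$$|f(x)|=|\Delta^qf(x)|\le3\varepsilon.$$

The set of such $x$ has measure at least $1-qh-(q+1)C_d\varepsilon$, which tends to $1$ as $\varepsilon\to0$. But the measure of $\{|f|\le3\varepsilon\}$ tends to $1/3$. This is a contradiction for small $\varepsilon$.

*Part (iii).* Put $\beta=\sqrt{d\log b}$. Choose $d_0$ so large that $d\ge d_0$ implies

$$128\le\beta\le d/6,\qquad16\,d^{1/4}\le\beta\log b.$$

Let $\ell$ be the largest integer with $Q:=b^\ell\le\varepsilon^{-1/39}$. For small $\varepsilon$ we have $Q\ge\varepsilon^{-1/40}$. Put $m=d\ell$ and $\sigma=\beta\ell$. Then $1\le\sigma\le m/6$ and $\sigma^2/m=\log Q$.

We first show that most frequencies of $k$ hardly change a certain digit count. For $y\in\Gamma:=(\mathbb Z/Q\mathbb Z)^d$, let $S(y)$ count those of the $m$ base-$b$ digits of $y$ which lie in $[b/4,3b/4)$. For uniform $y$ we have $S(y)\sim\mathrm{Bin}(m,1/2)$. The function

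$$\rho(z)=\max_{y\in\Gamma}|S(y+z)-S(y)|,\qquad z\in\mathbb Z^d,$$

is even and subadditive.

Let $p\ge1$ be an integer. Adding $pb^j$ to one coordinate directly affects at most $1+\log_bp$ digits. The carry then turns a run of digits $b-1$ into zeros, which does not affect $S$, and alters at most one further digit. Hence $\rho(\pm pb^je_i)\le2+\log_bp$. For $j\ge\ell$ we even have $\rho(\pm pb^je_i)=0$. By (2.4) and the independence of the $Z_{ij}$, every level $\ell'\ge1$ satisfies

$$\sum_z\mu_{\ell'}(z)\,b^{\rho(z)/8}\le(1+b^{-3/4})^m\le\exp(\ell d^{1/4})\le b^{\sigma/16}.$$

For $\Lambda=\{z:\rho(z)\le\sigma\}$, Markov's inequality therefore gives

$$\mu(\Lambda^c)\le b^{-\sigma/16}=Q^{-\beta/16}. \tag{4.3}$$

Let $A=\{S\le m/2-2\sigma\}$ and $A'=\{S\le m/2-\sigma\}$. Then $A+\Lambda\subset A'$ in $\Gamma$. Theorem 3.2, and (3.1) with $q=\lfloor m/2-2\sigma\rfloor\ge m/2-3\sigma$, show that for small $\varepsilon$

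$$|A'|\le Q^{d-2},\qquad|A|\ge Q^{d-36}/(m+1)\ge Q^{d-37}.$$

The expected number of points missed by $Q^{38}$ independent random translates of $A$ is at most $Q^de^{-Q}<1$. Thus there are $y_r\in\{0,\dots,Q-1\}^d$, $1\le r\le Q^{38}$, such that the sets $y_r+A$ cover $\Gamma$.

Suppose now that $R_0(k,\varepsilon)<R:=Q^{\beta/32-2}$. The real and imaginary parts of $\chi_{y_r}/(\pi dQ)$ lie in $\mathfrak B$. Hence there are complex $g_r\in H$ with $\|g_r\|_H\le2\pi dQR$ and $|g_r-\chi_{y_r}|\le2\pi dQ\varepsilon$ outside a set of measure at most $2\varepsilon$. By (2.2) and (4.3), the truncation $\tilde g_r=(g_r)_\Lambda$ differs from $g_r$ by at most $2\pi d/Q$. For small $\varepsilon$ we conclude that

$$|\tilde g_r-\chi_{y_r}|\le1/4\qquad\text{for all }r \tag{4.4}$$

outside a set of measure at most $2\varepsilon Q^{38}\le1/2$.

The grids $x_0+(2/Q)\{0,\dots,Q/2-1\}^d$, $x_0\in[0,2/Q)^d$, partition $[0,1)^d$. Fix one on which (4.4) holds for a subset $E$ containing at least half of its points. We work in the $L_2$-space of the uniform distribution on this grid. Up to a constant unimodular factor, $\chi_z$ depends there only on $z$ modulo $Q$. Therefore

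$$V=\operatorname{span}\{\chi_z\mathbf 1_E:z\bmod Q\in A'\}$$

has dimension at most $Q^{d-2}$. It contains $\tilde g_r\chi_a\mathbf 1_E$ whenever $a\bmod Q\in A$.

Every $z\in\mathbb Z^d$ has the form $y_r+a$ with such an $a$. By (4.4), $\chi_z$ is then within $1/4$ of an element of $V$, uniformly on $E$. Consequently,

$$\|\Pi_V\chi_z\|^2=\|\Pi_V(\chi_z\mathbf 1_E)\|^2\ge\tfrac{15}{16}\|\mathbf 1_E\|^2\ge\tfrac{15}{32}.$$

The functions $\chi_z$ with $z\in\{0,2,\dots,Q-2\}^d$ are orthonormal on the grid. Thus (3.2) yields $\frac{15}{32}(Q/2)^d\le Q^{d-2}$, which is false for small $\varepsilon$. Hence

$$R_0(k,\varepsilon)\ge Q^{\beta/32-2}\ge Q^{\beta/64}\ge\varepsilon^{-\beta/2560}.\qquad∎$$

Clipping turns approximation in probability into approximation in $L_2$, and this yields (1.2). A minimizer of (1.1) exists and lies in the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$. Indeed, removing a nonzero component orthogonal to this span lowers the objective, and on the span the objective is continuous and coercive.

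**Theorem 4.4.** *(i) Let $\mathrm P$ be any distribution on $\mathcal X\times[-1,1]$ whose regression function $f^*$ lies in $\mathfrak B$. Then, with $\alpha$ as in Theorem 4.2,*

$$\mathbb E\|\hat f_D-f^*\|^2_{L_2(\mathrm P_X)}\le10\,d\,n^{-1/(12\alpha)}\qquad\text{for all }n\in\mathbb N.$$

*(ii) Let $n\in\mathbb N$, let $k'$ be any continuous kernel, and let $g_D$ be any estimator in the span of $k'(\cdot,x_1),\dots,k'(\cdot,x_n)$. Then some $\mathrm P$ as in (i) satisfies*

$$\mathbb E\|g_D-f^*\|^2_{L_2(\mathrm P_X)}\ge\frac{n^{-2/d}}{1500\,d^2}.$$

**Proof of Theorem 4.4.** *Part (i).* Put $\varepsilon=d\,n^{-1/(12\alpha)}$. The error never exceeds $4$, so we may assume $\varepsilon<1$. Theorem 4.2 provides $g\in H$ with $\|g\|_H^2\le n^{1/6}$ and

$$\|\hat g-f^*\|_{L_2(\mathrm P_X)}^2\le\varepsilon^2+4\varepsilon\le5\varepsilon.$$

Comparing $f_D$ with $0$ and with $g$ in (1.1) gives $\|f_D\|_H\le n^{1/6}$ and $\mathcal R_D(f_D)\le\mathcal R_D(g)+n^{-1/6}$. The loss is $4$-Lipschitz, so Theorem 3.3 yields

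$$\mathbb E\,\mathcal R_{\mathrm P}(f_D)\le\mathcal R_{\mathrm P}(g)+n^{-1/6}+8n^{-1/3}.$$

Every measurable $u$ satisfies $\mathcal R_{\mathrm P}(u)-\mathcal R_{\mathrm P}(f^*)=\|\hat u-f^*\|_{L_2(\mathrm P_X)}^2$. Hence the expected error is at most $5\varepsilon+9n^{-1/6}\le10\varepsilon$.

*Part (ii).* We follow Barron (1993) and Hsu (2025). Let $M=\lceil(2n)^{1/d}\rceil\le3n^{1/d}$. Take uniform inputs and labels $y_i=f_z(x_i)$, with $f_z$ from (4.2). The span in question has dimension at most $n\le M^d/2$ and does not depend on $z$. By (3.2), the squared distance from $f_z$ to this span, averaged over $z$, is at least

$$\tfrac12(9dM)^{-2}\ge n^{-2/d}/(1500\,d^2).$$

Take expectations and choose the worst $z$. ∎

**Example 4.5 (Kernel learning).** Let $r,\gamma\ge1$. Consider all translation invariant kernels on $\mathbb R^d$ with $k'(x,x)=1$ and $2-2k'(x,x')\le\gamma^2\|x-x'\|_\infty^2$. This family is convex. It contains all Gaussian kernels $\exp(-\|T(x-x')\|_2^2)$ with $\sqrt2\,\|T\|_{\infty\to2}\le\gamma$, as used in learning with flexible variances (Ying and Zhou, 2007).

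By (2.1) and the reproducing property, a function of norm at most $r$ in any one of these RKHSs lies in $r\gamma\mathfrak B$. The single space $H$ therefore approximates it within $\varepsilon$ in the Ky Fan metric, with norm at most $r\gamma(dr\gamma/\varepsilon)^\alpha$.

In the next two examples we put $R=(d/\varepsilon)^\alpha$. The function $g$ built in the proof of Theorem 4.2 satisfies $\|g\|_{H(k_\ell)}\le R$, where $\ell$ depends only on $d$ and $\varepsilon$, and $\ell\log b\le C\log(d/\varepsilon)$.

**Example 4.6 (Fixed linear spaces).** Since $t\mapsto t^{2/3}$ is subadditive,

$$\sum_z\mu_\ell(z)^{2/3}\le\Big(\sum_p\kappa_p^{2/3}\Big)^{d\ell}\le\exp(C\ell d^{1/3})\le R^C.$$

The set $\Lambda=\{z:\mu_\ell(z)\ge\eta\}$ thus has at most $1/\eta$ elements and satisfies $\mu_\ell(\Lambda^c)\le\eta^{1/3}R^C$. Take $\eta=R^{-C'}$ with a large absolute constant $C'$. Then (2.2) gives $\|g-g_\Lambda\|_\infty\le\varepsilon$.

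So one space, spanned by at most $(d/\varepsilon)^{C\sqrt{d\log d}}$ sines and cosines, approximates all of $\mathfrak B$ within $2\varepsilon$ in the Ky Fan metric of every $\mathrm P_X$. After clipping, the squared $L_2$-error is at most $12\varepsilon$. Without clipping, this accuracy under the uniform distribution requires dimension at least of order $\varepsilon^{-d/2}$, by (3.2) and (4.2).

**Example 4.7 (The Gaussian RBF kernel after a positional encoding).** The obstruction in Theorem 4.3(ii) disappears after a fixed preprocessing of the inputs. Let

$$\Psi_J(x)=\big(\cos(2^j\pi x_i),\ \sin(2^j\pi x_i)\big)_{1\le i\le d,\ 0\le j<J}$$

be the encoding of Mildenhall et al. (2020), and let $k'(x,x')=\exp(-\|\Psi_J(x)-\Psi_J(x')\|_2^2/d)$. Then $k'(x,x')=\sum_z\mu'(z)\chi_z(x-x')$. Here $\mu'$ is the law of the vector with coordinates $\sum_{j<J}(N_{ij}^+-N_{ij}^-)2^j$, for independent Poisson variables $N_{ij}^\pm$ with mean $1/d$.

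Let $s(p)$ be the number of binary digits of $|p|$, with $s(0)=0$, and put $S=\sum_{i,\,j<\ell}s(Z_{ij})$. By (2.4), $\mathbb E\,2^{S/2}\le(1+1/b)^{d\ell}\le e^\ell$. Hence $\Pr(S>q)\le(\varepsilon/R)^2$ for some integer $q\le C\log R$. Let $\Lambda$ be the set of values taken by $(\sum_{j<\ell}Z_{ij}b^j)_i$ on the event $\{S\le q\}$. By (2.2), $\|g-g_\Lambda\|_\infty\le\varepsilon$.

Choose $J=q+\ell\log_2b\le C\log R$. The binary digit sum is subadditive, and $b$ is a power of two. Each $z\in\Lambda$ is therefore a difference of two vectors in $\{0,\dots,2^J-1\}^d$ whose binary expansions contain at most $q$ ones altogether. Thus $\mu'(z)\ge e^{-2J}d^{-q}$ on $\Lambda$, and (2.1) gives

$$d_{\mathrm{KyFan}}(f,\operatorname{Re}g_\Lambda)\le2\varepsilon,\qquad\|\operatorname{Re}g_\Lambda\|_{H(k')}\le R\,e^Jd^{q/2}\le(d/\varepsilon)^{C\sqrt d\,(\log d)^{3/2}}.$$
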